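# A SECOND-MOMENT PROOF OF THE STATISTICAL ADVANTAGE OF SELECTIVE INHERITANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A calibrator that keeps a reference prediction where it is correct, and re-estimates it elsewhere, should need fewer labels than one that re-estimates everything. The main theorem of Anonymous (2026) confirms this in a model with $K$ cells, of which at most $k$ need repair. Their audited selector has expected excess Brier risk $O((k+\sqrt K\,\ell)/n)$ for a logarithmic factor $\ell$, whereas full refitting has risk of order $K/n$. We give a shorter proof for the same selector, with the same tuning and assumptions. It reduces the safety screen to the variance of one sample mean and controls all block medians by one product inequality. The proof is self-contained, gives explicit constants, and uses no tail inequality or failure event.

## 1 INTRODUCTION

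After fine-tuning, the earlier version of a model may still give accurate confidence estimates on many inputs. Anonymous (2026), hereafter the *source paper*, turns those estimates into an *anchor* and uses labels to correct it on a selected *repair region*. Its Thm. 5.1, stated formally as Thm. E.11, shows that this can be asymptotically more accurate than refitting every cell, even when the correct region is unknown.

Two features of the selector complicate the analysis. First, a safety screen with a data-dependent radius may discard the best candidate. Second, the survivors are ranked by truncated medians of U-statistics, computed on the data already used for screening. The source paper handles both by building a high-probability certificate for all candidates and then converting it into an expected-risk bound. We know of no other proof of the theorem.

We bound the expected risk directly. The contributions are the following.

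- **One variance for the screen.** Linearizing the random radius merges it with the loss difference into a single sample mean. This replaces two Bernstein inequalities and a union bound (Lem. 4.2).
- **One product for the medians.** A pointwise inequality bounds the expected worst relative error over all candidates. This replaces Chebyshev's inequality, a binomial tail estimate, and the accounting of failure probabilities (Lem. 4.3).
- **The full theorem.** We obtain the selector's upper bound, both bounds for full refitting, and the vanishing risk ratio (Thm. 4.1).

Earlier work is credited in App. A. App. B matches our notation to the source procedure, and App. C contains the proofs.

## 2 WHY A SIMULTANEOUS CERTIFICATE IS NOT NEEDED

A safety guarantee must exclude the false acceptance of every candidate. An expected-risk bound needs less, because the ranking step deals with any poor candidates that survive. It is enough to show that some survivor is good and that the winner is nearly as good as the best survivor.

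We express each of these facts as an inequality that holds for *every* audit sample, with a random remainder of small mean. Expectations add regardless of dependence, so the reuse of the audit sample needs no separate argument.

## 3 MODEL AND SELECTOR

**Model.** Observations $Z=(X,Y)$ are i.i.d., with $X$ uniform on $[K]$ and $Y\mid X=j\sim\mathrm{Bernoulli}(\eta_j)$. Put $\|f\|^2:=K^{-1}\sum_j f_j^2$. The excess Brier risk of $q\in[0,1]^K$ is
$$R(q):=\|q-\eta\|^2=\mathbb E(Y-q_X)^2-\mathbb E(Y-\eta_X)^2\le 1.$$
An anchor $a\in[1/4,3/4]^K$ and a finite family $\mathcal D$ of subsets of $[K]$ are given. The class $\mathcal F_k$ consists of those $\eta\in[1/4,3/4]^K$ that agree with $a$ outside some $D\in\mathcal D$ with $|D|\le k$.

The *frequency* of a cell in a sample is the mean of its labels, or $1/2$ if the cell is unobserved. Full refitting, $\widehat q_{\rm full}$, returns the frequencies computed from all $n$ observations.

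**Data protocol.** The selector splits the data into a construction sample of size $n_0$ and an audit sample of size $n_A$. These sizes are comparable: $n_0,n_A\ge\kappa n$ for a fixed constant $\kappa>0$. Let $N$ be a deterministic bound on the number of saved candidates, let $0<\delta\le1/16$, and let $0<\varepsilon\le n^{-1/2}$. The tuning is
$$\delta':=\frac{\delta}{(n+1)^2},\qquad \ell:=\log\frac{32N}{\delta'},\qquad x_A:=\frac{\ell}{n_A},$$
$$L:=2\Big\lceil\log_2\frac{8N}{\delta'}\Big\rceil+1,\qquad b:=\Big\lfloor\frac{n_A}{L}\Big\rfloor,\qquad \sigma:=\frac{\sqrt K}{b}.$$

**Step 1: Construct the candidates.** Let $\overline Y_j$ be the frequency of cell $j$ in the construction sample, and $\widehat p_j$ the fraction of that sample in the cell. For each $D\in\mathcal D$, start at the *initializer* $u_D$, equal to $1/2$ on $D$ and to $a$ elsewhere. Repeatedly add $c_j:=\widehat p_j(\overline Y_j-q_j)$ to $q_j$, at a cell $j\in D$ maximizing $|c_j|$. The *endpoint* $v_D$ is an iterate within $\varepsilon$ of $\overline Y$ throughout $D$. Save $u_D$ and $v_D$. Other iterates, and the all-repair path $D=[K]$, may also be saved within the total bound $N$.

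**Step 2: Screen.** For a saved candidate $q$ with initializer $u$, let $\widehat\Delta$ and $\widehat D$ be the audit averages of $(Y-q_X)^2-(Y-u_X)^2$ and $(q_X-u_X)^2$, respectively. The eligible family $\mathcal E$ contains all initializers and every candidate satisfying
$$\widehat\Delta+\sqrt{8x_A\min\{1,\,2\widehat D+4x_A\}}+2x_A\le0.\tag{3.1}$$

**Step 3: Select.** Form $L$ disjoint audit blocks of size $b$. Let $T_{q,t}$ be the average of
$$H_q(Z,Z'):=K\,\mathbf 1\{X=X'\}(Y-q_X)(Y'-q_{X'})$$
over the $\binom b2$ pairs in block $t$. Set
$$T_q:=\operatorname{median}_t T_{q,t},\qquad U_q:=\min\{3,\;2[T_q]_++88\sigma\}.$$
Return any minimizer $\widehat q_{\rm str}$ of $U_q$ over $\mathcal E$.

## 4 THEORETICAL RESULTS

We state the theorem in Sec. 4.1 and its three ingredients in Sec. 4.2.

### 4.1 How much does selective inheritance save?

**Theorem 4.1** (Separation from full refitting; Thm. E.11 of the source paper, with explicit constants)**.** *If $n\ge6\ell/\kappa$, then*
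$$\sup_{\eta\in\mathcal F_k}\mathbb E R(\widehat q_{\rm str})\le\min\Big\{1,\ \frac{1300}{\kappa}\cdot\frac{k+\sqrt K\,\ell}{n}\Big\}.\tag{4.1}$$
*If $n\ge K$, then every $\eta\in[1/4,3/4]^K$ satisfies*
$$\frac{K}{14n}\le\mathbb E R(\widehat q_{\rm full})\le\frac{K}{2(n+1)}.\tag{4.2}$$
*Along any sequence of models with $n\ge\max\{K,6\ell/\kappa\}$ and $k+\sqrt K\,\ell=o(K)$, it follows that*
$$\sup_{\eta\in\mathcal F_k}\frac{\mathbb E R(\widehat q_{\rm str})}{\mathbb E R(\widehat q_{\rm full})}\longrightarrow0.$$

**Interpretation.** These are all the conclusions of the original theorem. The constant $1/14$ in the lower bound improves on the original $1/48$.

### 4.2 The costs of screening, selection, and estimation

Write $\mathbb E_A$ for expectation given the construction sample. Under this conditioning, all candidates are fixed.

**Lemma 4.2** (Cost of screening)**.** *For every $D\in\mathcal D$,*
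$$\mathbb E_A\min_{q\in\mathcal E}R(q)\le7R(v_D)+\frac{32}{n_A}+76x_A.$$

**Lemma 4.3** (Cost of selection)**.** *If $b\ge2$, then*
$$\mathbb E_AR(\widehat q_{\rm str})\le3\,\mathbb E_A\min_{q\in\mathcal E}R(q)+153\sigma.$$

**Lemma 4.4** (Cost of estimating a cell)**.** *The frequency $F_j$ of cell $j$ in a sample of size $\nu$ satisfies*
$$\mathbb E(F_j-\eta_j)^2\le\frac{K}{2(\nu+1)}.$$
*If $\nu\ge K$ and $\eta_j\in[1/4,3/4]$, then also $\mathbb E(F_j-\eta_j)^2\ge K/(14\nu)$.*

**Interpretation.** Each cell has mass $1/K$, so repairing the correct $k$ cells costs $O(k/n)$. Screening and selection each lose a constant factor, and add $O(\ell/n)$ and $O(\sqrt K\,\ell/n)$, respectively.

## 5 DISCUSSION

**What is simpler.** Part of the original proof's length comes from treating covariate shift and general audit classes. We do not count the removal of that generality as a simplification. Tab. 1 compares the steps that remain after the original argument is restricted to $K$ cells.

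Table 1: The two proofs in the finite-cell model. Numbers beginning with E refer to the source paper.

| Step | Source paper | This proof |
|---|---|---|
| Screen | Two Bernstein inequalities and a union bound (Lem. E.6) | One variance, for one candidate |
| Block medians | Chebyshev, a binomial tail, and a union bound (Lem. E.5) | One product inequality and Jensen |
| Assembly | Intersect events, then bound the risk on and off the intersection (Lems. E.2, E.9) | Take expectations |
| Refitting lower bound | A surrogate reciprocal, binomial size-biasing, and Jensen | Cauchy–Schwarz |

**The role of the confidence level.** The source paper shrinks $\delta$ to $\delta/(n+1)^2$ to pay for its failure event. Our bound (C.4) needs only $b\ge2$, $x_A\ge0$, and $L=2m-1$ with $2^m\ge N$. Retuning to $m=\lceil\log_2N\rceil$ and $x_A=0$ therefore gives expected risk $O((k+\sqrt K\log N)/n)$ whenever $b\ge2$, with no $\log n$ factor.

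**Scope.** The source paper also proves high-probability safety and calibration certificates, in its Thm. 5.2 and Lem. E.2. Those are separate results, which we neither use nor reprove.

## AI USE STATEMENT

An AI language model developed the proofs and wrote this paper. The proofs have not been machine-checked.

## REFERENCES

Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms. *arXiv:2611.20176*, 2026.

Anonymous. Calibrating fine-tuned models via selective confidence reuse. Under review for ICLR 2027, 2026.

László Györfi, Michael Kohler, Adam Krzyżak, and Harro Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Wassily Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

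Emilien Joly and Gábor Lugosi. Robust estimation of U-statistics. *Stochastic Processes and their Applications*, 126(12):3760–3773, 2016.

Kasper Green Larsen, Rasmus Pagh, and Jakub Tětek. CountSketches, feature hashing and the median of three. *arXiv:2102.02193*, 2021.

Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

James Robins and Aad van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34(1):229–253, 2006.

Yuki Shibukawa and Shinji Ito. Prediction with expert advice under heavy-tailed losses. *arXiv:2610.14904*, 2026.

Marten Wegkamp. Model selection in nonparametric regression. *Annals of Statistics*, 31(1):252–273, 2003.

## A RELATED WORK

Our argument draws on two bodies of work in addition to the source paper.

**Holdout selection.** The selector and the theorem are due to Anonymous (2026). So are the division into estimation, screening, and selection, and the observation that the initializer can stand in for a rejected endpoint. Classical oracle inequalities cover minimization of the holdout squared loss, with a remainder of order $(\log N)/n$ (Györfi et al., 2002, Ch. 7; Wegkamp, 2003). They give a better rate for that different selector, but do not apply to Steps 2 and 3. Absorbing a fluctuation into a quadratic term is standard in squared-loss analysis; see, for example, Liang et al. (2015). We apply this device to the screen's empirical radius, so that the radius never has to be compared with its population value. The bound on $\mathbb E[1/(B+1)]$ in App. C.3 is classical (Györfi et al., 2002, Lem. 4.1), and the source paper uses it in the same way.

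**U-statistics and medians.** Computing the variance of a U-statistic by counting overlapping pairs goes back to Hoeffding (1948). Robins & van der Vaart (2006) estimate the squared error of a preliminary estimator with a variance of the form (C.1). Joly & Lugosi (2016) study medians of block U-statistics. The moment bound for a single median used in App. C.2 is due to Larsen et al. (2021, Thm. 5), who integrate a union bound over subsets of blocks. Our product inequality is a pointwise form of that argument, and we claim no novelty for the resulting bound. Aden-Ali et al. (2026) use such moment bounds for the expected error of coordinatewise medians, and Shibukawa & Ito (2026, Lem. E.1) analyze selection by median-of-means estimates. Here we normalize each squared error by $R(q)+\sigma$ before maximizing over candidates, which yields the fast rate in expectation.

## B AGREEMENT WITH THE SOURCE PROCEDURE

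**Scores.** Every candidate on path $D$ equals $a$ outside $D$. In App. E.5 of the source paper, its residual vector is therefore $\sqrt K(Y-q_X)$ times a coordinate vector determined by $X$, and distinct cells use distinct coordinates. The inner product of two such vectors is $H_q$. The preservation term is zero, and the source parameters are $t_0=\ell$ and $\rho=2\sigma$. Its screen is thus (3.1), and its score $\min\{3,2[T_q]_++44\rho\}$ is $U_q$.

**Endpoints.** A repair update replaces $q_j$ by a convex combination of $q_j$ and $\overline Y_j$, so the source's projection onto $[0,1]$ has no effect. A nonzero update multiplies the largest $|c_j|$ by $1-\widehat p_j\le1-1/n_0$ and leaves the others unchanged. Hence $\sum_{j\in D}|c_j|$ contracts by a factor of at most $1-1/(Kn_0)$ per step. Observed cells of $D$ satisfy $|q_j-\overline Y_j|\le n_0|c_j|$, and unobserved ones satisfy $q_j=\overline Y_j=1/2$. An endpoint is therefore reached in finitely many steps.

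## C PROOFS

### C.1 The Screen as One Sample Mean (Proof of Lem. 4.2)

*Proof.* Write $u=u_D$, $v=v_D$, and $s=\|v-u\|$. Since $u\in\mathcal E$, we may assume $s>0$. By the AM–GM inequality, the radius in (3.1) for $q=v$ is at most
$$4\sqrt{x_A(\widehat D+2x_A)}+2x_A\le\tfrac14(\widehat D+2x_A)+16x_A+2x_A\le\tfrac14\widehat D+19x_A.$$
The quantity $\widehat\Delta+\widehat D/4$ is the audit average $\overline\Phi$ of
$$\Phi:=(Y-v_X)^2-(Y-u_X)^2+\tfrac14(v_X-u_X)^2=2(v_X-u_X)\Big(\frac{3u_X+5v_X}{8}-Y\Big).$$
The first expression gives $\mathbb E_A\Phi=R(v)-R(u)+s^2/4$. The second gives $\mathbb E_A\Phi^2\le4s^2$. Thus $\xi:=(\overline\Phi-\mathbb E_A\Phi)/s$ satisfies $\mathbb E_A\xi^2\le4/n_A$.

Suppose that $v$ is rejected. Using $s\xi\le s^2/8+2\xi^2$ and then $s^2\le2R(u)+2R(v)$, we get
$$0<R(v)-R(u)+\tfrac14s^2+s\xi+19x_A\le\tfrac74R(v)-\tfrac14R(u)+2\xi^2+19x_A.$$
This bounds the risk of the eligible candidate $u$. If $v$ is not rejected, it is itself eligible. In either case,
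$$\min_{q\in\mathcal E}R(q)\le7R(v)+8\xi^2+76x_A.$$
Taking expectations proves the lemma. □

### C.2 All Medians in One Moment (Proof of Lem. 4.3)

*Proof.* **One block.** Fix a saved candidate $q$ and put $r=R(q)$. The variable
$$h(Z):=\mathbb E_A[H_q(Z,Z')\mid Z]=(Y-q_X)(\eta_X-q_X)$$
has mean $r$ and second moment at most $r$. Also, $\mathbb E_AH_q^2\le K^2\,\mathbb P(X=X')=K$.

Each pair in a block shares exactly one observation with $2(b-2)$ other pairs. The corresponding kernel values have covariance $\operatorname{Var}_A h\le r$, while disjoint pairs are independent. Since $b\ge2$ and $\sigma\ge1/b$,
$$\mathbb E_A(T_{q,t}-r)^2\le\frac{K+2(b-2)r}{\binom b2}\le\frac{4K}{b^2}+\frac{4r}{b}\le4\sigma(r+\sigma).\tag{C.1}$$

**All medians.** Write $L=2m-1$, so that $2^m\ge N$. With $q$ ranging over all saved candidates, define
$$G_{q,t}:=\frac{(T_{q,t}-R(q))^2}{R(q)+\sigma},\qquad M:=\max_q\frac{(T_q-R(q))^2}{R(q)+\sigma}.$$
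At least $m$ of the values $T_{q,t}$ are at least as far from $R(q)$ as their median is. Therefore
$$M^m\le\sum_q\ \sum_{I\subseteq[L],\,|I|=m}\ \prod_{t\in I}G_{q,t}.$$
The blocks are independent, and $\mathbb E_AG_{q,t}\le4\sigma$ by (C.1). Jensen's inequality and $\binom Lm\le4^m$ give
$$\mathbb E_AM\le(\mathbb E_AM^m)^{1/m}\le\big(N\,4^m(4\sigma)^m\big)^{1/m}\le32\sigma.\tag{C.2}$$

**The selected candidate.** For every saved $q$, AM–GM gives
$$2|T_q-R(q)|\le2\sqrt{M(R(q)+\sigma)}\le R(q)+\sigma+M.$$
Hence $R(q)\le2T_q+\sigma+M$ and $2[T_q]_+\le3R(q)+\sigma+M$. Since also $R(q)\le1\le3$, it follows that
$$R(q)-M\le U_q\le3R(q)+89\sigma+M.\tag{C.3}$$
The predictor $\widehat q_{\rm str}$ minimizes $U_q$ over $\mathcal E$, so on every audit sample
$$R(\widehat q_{\rm str})\le3\min_{q\in\mathcal E}R(q)+89\sigma+2M.$$
Take expectations and apply (C.2). □

### C.3 Error of a Cell Frequency (Proof of Lem. 4.4)

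*Proof.* Let $B\sim\mathrm{Binomial}(\nu,1/K)$ be the cell count. Given $B$, the mean squared error equals $\eta_j(1-\eta_j)/B$ if $B\ge1$, and is at most $1/4$ if $B=0$. In both cases it is at most $1/(2(B+1))$. The upper bound follows from
$$\mathbb E\frac1{B+1}=\int_0^1\mathbb E z^B\,dz=\int_0^1\Big(1-\frac{1-z}{K}\Big)^{\nu}dz\le\frac K{\nu+1}.$$
For the lower bound, we have $\eta_j(1-\eta_j)\ge3/16$ and $\mathbb P(B>0)=1-(1-1/K)^\nu\ge1-e^{-1}>5/8$. By Cauchy–Schwarz,
$$\mathbb E(F_j-\eta_j)^2\ge\frac3{16}\,\mathbb E\big[B^{-1};\,B>0\big]\ge\frac3{16}\cdot\frac{\mathbb P(B>0)^2}{\mathbb EB}\ge\frac{75K}{1024\,\nu}\ge\frac K{14\nu}.\qquad\square$$

### C.4 Separation from Full Refitting (Proof of Thm. 4.1)

*Proof.* Since $8N/\delta'=e^\ell/4$, we have $L\le2\ell/\log2\le3\ell$. The assumption $n\ge6\ell/\kappa$ gives $n_A\ge2L$. Thus $b\ge2$ and $b\ge n_A/(2L)$, so $\sigma\le6\sqrt K\,\ell/n_A$.

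Fix $\eta\in\mathcal F_k$, and choose $D\in\mathcal D$ with $|D|\le k$ and $\eta=a$ outside $D$. The endpoint $v_D$ is exact outside $D$. At each $j\in D$, its squared error is at most $2(\overline Y_j-\eta_j)^2+2\varepsilon^2$. Lem. 4.4 therefore gives $\mathbb ER(v_D)\le k/(n_0+1)+2\varepsilon^2$. By Lems. 4.2 and 4.3,
$$\mathbb ER(\widehat q_{\rm str})\le\frac{21k}{n_0+1}+42\varepsilon^2+\frac{96}{n_A}+228x_A+153\sigma.\tag{C.4}$$
Using $n_0,n_A\ge\kappa n$, $\varepsilon^2\le1/n$, $x_A=\ell/n_A$, and $\ell\ge1$, the right side is at most
$$\frac{21k+(42+96+228+918)\sqrt K\,\ell}{\kappa n}\le\frac{1300}{\kappa}\cdot\frac{k+\sqrt K\,\ell}{n}.$$
Together with $R\le1$, this proves (4.1).

Averaging Lem. 4.4 over the cells, with $\nu=n$, proves (4.2). Dividing (4.1) by the lower bound in (4.2) bounds the risk ratio by $18200\,(k+\sqrt K\,\ell)/(\kappa K)$, uniformly over $\mathcal F_k$. This tends to zero under the stated condition. □
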